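# A Short Proof of Learnability with Limited Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang proved that monotone Lipschitz set functions of bounded supermodular width are PMAC-learnable under product distributions. We give a short, self-contained proof, for the same algorithm and with all of the same guarantees. The only tail bound it assumes is Markov's inequality. The proof also yields smaller sample sizes and, after one threshold in the algorithm is lowered, an approximation factor linear in the width.

## Introduction

A buyer's preferences over bundles of goods form a set function, which a seller may hope to estimate from examples. Balcan and Harvey (2011) showed how to do this for monotone Lipschitz submodular functions when goods enter a bundle independently. Submodularity excludes goods that gain value from each other, such as a camera and a lens. Zhang (2019) extended the result to functions in which such complementarity is present but limited.

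Zhang's algorithm is very simple. If the average observed value is large, it predicts a constant. Otherwise it only tries to tell zero values from positive ones. The analysis is considerably heavier. It applies Talagrand's convex distance inequality, with weights built from a greedy ordering, to obtain concentration around the median. It then compares the median with the mean, and the mean with the sample average. Zhang also points out a shorter route through self-bounding functions, which relies instead on tail bounds proved by the entropy method. This suggests a question:

*Can the algorithm be analyzed from first principles, in about as much space as it takes to apply those tools?*

We show that it can.

**Theorem 1 (Main Theorem (Informal)).** *Under product distributions, monotone 1-Lipschitz functions of supermodular width at most $d$, with values in $\{0\}\cup[1,\infty)$, can be learned to within a factor $O((d+1)\log(1/\varepsilon))$ on all but an $\varepsilon$ fraction of the distribution. The algorithm is efficient for fixed $d$.*

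The formal version, Theorem 2, contains the main theorem of (Zhang 2019, Theorem 5) as a special case; see Corollary 1.

All set functions below have ground set $[n]=\{1,\dots,n\}$, and logarithms are natural. We write $S+v$ for $S\cup\{v\}$, $S-v$ for $S\setminus\{v\}$, and $f(v|S)$ for $f(S+v)-f(S)$. A function is *monotone and 1-Lipschitz* if $0\le f(v|S)\le1$ for all $v$ and $S$. Throughout,
$$k:=d+1.$$

### PMAC-Learning

A *product distribution* $\mathcal D$ on $2^{[n]}$ includes each element independently, with a probability that may depend on the element. The learner receives $\ell$ independent sets $S_1,\dots,S_\ell\sim\mathcal D$, each labeled with its value under an unknown target $f$. We write $X$ for a fresh draw from $\mathcal D$.

**Definition 1 (PMAC-Learning (Balcan and Harvey 2011)).** An algorithm PMAC-learns a class $\mathcal F$ under product distributions, with parameters $(\varepsilon,\delta)$ and approximation factor $\alpha$, if the following holds for every $f\in\mathcal F$ and every product distribution $\mathcal D$. Its output $\hat f$ lies in $\mathcal F$ and, with probability at least $1-\delta$ over the samples, satisfies
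$$\Pr_X\big[\hat f(X)\le f(X)\le\alpha\hat f(X)\big]\ge1-\varepsilon.$$
The sample size and running time must be polynomial in $n$, $1/\varepsilon$ and $1/\delta$.

### Classes of Set Functions

**Definition 2 (Supermodular Width (Chen, Teng, and Zhang 2019)).** A set $T$ is *supermodular* for $f$ if there are $v$ and $A$ such that $f(v|A\cup T)>f(v|A\cup T')$ for every $T'\subsetneq T$. The *supermodular width* of $f$ is the largest size of a supermodular set.

Width zero is submodularity. The class to be learned, $\mathcal F_d$, consists of the monotone 1-Lipschitz functions of supermodular width at most $d$ with values in $\{0\}\cup[1,\infty)$.

### Our Results and Techniques

Like Balcan and Harvey and like Zhang, we separate a combinatorial subtask from a statistical one.

**The combinatorial subtask.** We use the width of the target only once, to show that the losses from deleting single elements of $S$ add up to at most $kf(S)$. Zhang states this self-bounding inequality without proof. We prove it by a short extremal argument, and observe that it also gives the structure of the zeros. One union bound then shows that the zeros are learned.

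**The statistical subtask.** We center $f(X)$ at its mean under the distribution reweighted by $e^{\lambda f}$, for $\lambda=\pm1/(5k)$. Beyond this center an exponential tail bound is automatic, so the only task is to locate the center. Swapping coordinates between two independent sets shows that it is within a small constant factor of $\mathbb E[f(X)]$. This one computation covers both tails, for a single draw and for the sample average. It needs no medians, isoperimetry, entropy or differential inequalities.

**Combining the two.** The sample average and the value of a fresh set are likely to fall in the same interval. Every case of the theorem follows by comparing two points of that interval.

### Additional Related Work

The shortest earlier route to the theorem that we know is the one in Zhang's remark. It combines the self-bounding inequality with the tail bounds of Boucheron, Lugosi, and Massart (2000; 2009) and McDiarmid and Reed (2006); Vondrák (2010) explains the submodular case. Those bounds are proved by tensorizing entropy, deriving a modified logarithmic Sobolev inequality, and solving differential inequalities. They are sharper than our Lemma 4, and would also give a factor linear in $d+1$. Our contribution is a direct proof, in a few lines, of as much concentration as learning requires.

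The individual devices we use have precedents. Proving concentration by bounding the covariance of $f$ and $e^{\lambda f}$ appears in Bobkov, Götze, and Houdré (2001) and in the exchangeable pairs method of Chatterjee (2007). Closest to our argument is Paulin (2014), who applies that method to a subclass of self-bounding functions of weakly dependent variables, using a Markov chain construction and differential inequalities. The coordinate swap in Lemma 3 is familiar from proofs of the Efron–Stein inequality and from the covariance formula of Chatterjee (2008). The tail bound beyond the reweighted mean is a form of the standard convexity of the log-moment generating function.

On the combinatorial side, growing a set in batches of at most $d+1$ elements is an idea from Chen, Teng, and Zhang (2019) and Zhang (2019). The union bound in Lemma 2 is the Occam argument of Blumer et al. (1987). None of these results is assumed below.

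## The Combinatorial Subtask: Learning the Zeros

Fix a target $f\in\mathcal F_d$, a product distribution $\mathcal D$, and $\varepsilon,\delta\in(0,1/4]$. Let
$$\Delta_i(S):=f(S)-f(S-i).$$
This number lies in $[0,1]$, and is zero when $i\notin S$.

**Lemma 1 (Self-Bounding).** *For every $S$, we have $\sum_{i}\Delta_i(S)\le kf(S)$.*

*Proof.* Write $\Delta_i=\Delta_i(S)$. Take a maximal $A\subseteq S$ with $\sum_{i\in A}\Delta_i\le kf(A)$; the empty set has this property. Suppose $A\ne S$, and choose $v\in S\setminus A$ with the largest $\Delta_v$.

Take a minimal $T\subseteq S\setminus(A+v)$ with $f(v|A\cup T)\ge\Delta_v$; the whole of $S\setminus(A+v)$ has this property. By minimality $T$ is supermodular, so $|T+v|\le k$. For $B=A\cup T\cup\{v\}$ we get
$$\sum_{i\in B}\Delta_i\le kf(A)+k\Delta_v\le kf(A\cup T)+kf(v|A\cup T)=kf(B),$$
contradicting the maximality of $A$. □

Call a set *small* if it has at most $k$ elements. Let $\mathcal L$ be the family of small sets contained in some sample of value $0$, and define
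$$h(S):=\begin{cases}0&\text{if every small subset of $S$ is in }\mathcal L,\\1&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 2 (Learning the Zeros).** *If $f(S)>0$, then $h(S)=1$. Moreover, if $\ell\ge4(n^k+\log(1/\delta))/\varepsilon$, then with probability at least $1-\delta/2$ over the samples,*
$$\Pr_X[f(X)=0\text{ and }h(X)=1]\le\varepsilon/2.\tag{2}$$

*Proof.* Suppose $f(S)>0$, and let $U$ be a minimal subset of $S$ of positive value. Then $\Delta_i(U)=f(U)$ for each $i\in U$, so Lemma 1 gives $|U|\le k$. By monotonicity $U\notin\mathcal L$, and hence $h(S)=1$.

There are at most $n^k+1\le2n^k$ small sets, so at most $2^{2n^k}$ functions have the form (1). The learned function vanishes on every sample of value $0$. A fixed function violating (2) does so with probability at most $(1-\varepsilon/2)^\ell$. Thus (2) fails with probability at most $2^{2n^k}e^{-\varepsilon\ell/2}\le\delta^2\le\delta/2$. □

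## The Statistical Subtask: Locating Typical Values

Let $m:=\mathbb E[f(X)]$, and let $\mu:=\frac1\ell\sum_{j}f(S_j)$ be the sample average.

### A Covariance Bound

The next lemma uses only the Lipschitz condition and the independence of the coordinates.

**Lemma 3.** *For every $g:2^{[n]}\to\mathbb R$,*
$$\big|\mathbb E[(f(X)-m)\,g(X)]\big|\le\sum_{i=1}^n\mathbb E\,|g(X)-g(X-i)|.$$

*Proof.* Let $Y$ be an independent copy of $X$. Set $H_i=(Y\cap[i])\cup(X\setminus[i])$, so that $H_0=X$ and $H_n=Y$. The differences $D_i=f(H_{i-1})-f(H_i)$ satisfy $|D_i|\le1$ and add up to $f(X)-f(Y)$.

Exchanging the $i$th coordinates of $X$ and $Y$ preserves their joint distribution. It leaves $X-i$ unchanged, and it negates $D_i$ because it exchanges $H_{i-1}$ and $H_i$. Hence $\mathbb E[D_i\,g(X-i)]=0$, and
$$\mathbb E[(f(X)-m)g(X)]=\mathbb E[(f(X)-f(Y))g(X)]=\sum_{i=1}^n\mathbb E\big[D_i\,(g(X)-g(X-i))\big].$$
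The claim follows from $|D_i|\le1$. □

### Concentration from a Reweighted Mean

**Lemma 4 (Concentration).** *For all $\ell\ge1$ and $t\ge0$,*
$$\Pr\Big[\mu\notin\big[\tfrac45m-t,\ \tfrac43m+t\big]\Big]\le2e^{-\ell t/(5k)}.$$

Taking $\ell=1$ gives a bound for $f(X)$ itself.

*Proof.* Let $\lambda=\pm1/(5k)$, and put
$$g=e^{\lambda f},\qquad a=\frac{\mathbb E[f(X)g(X)]}{\mathbb E[g(X)]}.$$
Since $|1-e^{x}|\le\frac54|x|$ for $|x|\le\frac15$, Lemma 1 gives
$$\sum_i|g(S)-g(S-i)|=g(S)\sum_i\big|1-e^{-\lambda\Delta_i(S)}\big|\le\frac{g(S)}{4k}\sum_i\Delta_i(S)\le\frac{f(S)g(S)}4.$$
Substitute this into Lemma 3 and divide by $\mathbb E[g(X)]$. The result is $|a-m|\le a/4$, that is,
$$\tfrac45m\le a\le\tfrac43m.$$

By the choice of $a$, the variable $W=\lambda(f(X)-a)$ satisfies $\mathbb E[We^W]=0$. Every real $w$ satisfies $(1-w)e^w\le1$, so $\mathbb E[e^W]\le1$. By independence of the samples, $\mathbb E[e^{\ell\lambda(\mu-a)}]\le1$, and Markov's inequality gives
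$$\Pr\big[\lambda(\mu-a)\ge t/(5k)\big]\le e^{-\ell t/(5k)}.$$
For $\lambda>0$ this event contains $\{\mu>\frac43m+t\}$. For $\lambda<0$ it contains $\{\mu<\frac45m-t\}$. □

## Putting the Pieces Together: Learning General Functions

The following is Algorithm 3 of (Zhang 2019), with its threshold left as a parameter.

> **Algorithm 1:** Learning $\mathcal F_d$ with threshold $\tau$.
>
> **Input:** samples $\{(S_j,f(S_j))\}_{j\in[\ell]}$.
>
> Compute the sample average $\mu$.
>
> **If** $\mu\ge\tau$, output the constant function $\mu/10$.
>
> **Otherwise**, output the function $h$ defined in (1).

For fixed $d$, the running time is polynomial in $n$ and $\ell$. A routine check, given after the references, shows that the output lies in $\mathcal F_d$ whenever $\tau\ge10$.

**Theorem 2 (PMAC-Learnability of $\mathcal F_d$).** *Let $\varepsilon,\delta\in(0,1/4]$ and $\tau\ge80(d+1)\log(1/\varepsilon)$. Under product distributions, Algorithm 1 PMAC-learns $\mathcal F_d$ with:*

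- *parameters $(\varepsilon,\delta)$,*
- *approximation factor $2\tau$, and*
- *any sample size $\ell\ge4(n^{d+1}+\log(1/\delta))/\varepsilon$.*

*If $\mathbb E[f(X)]\ge2\tau$, then it achieves factor $20$ with any $\ell\ge\log(1/\delta)$.*

*Proof.* Let $I=[\frac45m-\frac\tau8,\ \frac43m+\frac\tau8]$. Comparing its endpoints shows that
$$3y\le5x+\tau\qquad\text{for all }x,y\in I.\tag{3}$$
In both parts of the theorem $\ell\ge\log(1/\delta)$, so Lemma 4 gives
$$\Pr[f(X)\notin I]\le2\varepsilon^2\le\varepsilon/2,\qquad\Pr[\mu\notin I]\le2\varepsilon^{2\ell}\le2\delta^2\le\delta/2.$$
Suppose that $\mu\in I$, and consider any $S$ with $f(S)\in I$.

1. *Case $\mu\ge\tau$.* Applying (3) in both orders gives $\frac25\mu\le f(S)\le2\mu$. So the output $\hat f=\mu/10$ satisfies $\hat f(S)\le f(S)\le20\hat f(S)$. Note that $20\le2\tau$.
2. *Case $\mu<\tau$.* Now (3) gives $f(S)\le2\tau$. If $f(S)>0$, then $h(S)=1\le f(S)$ by Lemma 2. So $h(S)\le f(S)\le2\tau h(S)$, unless $f(S)=0$ and $h(S)=1$.

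For the first part, with probability at least $1-\delta$ the samples satisfy both $\mu\in I$ and (2). The output then fails on a fresh set with probability at most $\varepsilon/2+\varepsilon/2$.

For the second part, suppose $m\ge2\tau$ and $\mu\in I$. Since $m\in I$, inequality (3) gives $6\tau\le3m\le5\mu+\tau$. Thus $\mu\ge\tau$, and we are in the first case, which does not use (2). □

The choice $\tau=80(d+1)\log(1/\varepsilon)$ gives Theorem 1. Zhang's choice of threshold gives the original statement.

**Corollary 1 ((Zhang 2019, Theorem 5)).** *Let $\varepsilon,\delta\in(0,1/4]$ and $\tau=1000(d+1)^2\log(1/\varepsilon)$. Under product distributions, Algorithm 1 PMAC-learns $\mathcal F_d$ with parameters $(\varepsilon,\delta)$ and factor $O((d+1)^2\log(1/\varepsilon))$ from*
$$10n^2\log(1/\delta)+10(d+1)n^{d+1}\log(n/\delta)/\varepsilon$$
*samples. If $\mathbb E[f(X)]\ge2000(d+1)^2\log(1/\varepsilon)$, it achieves factor $20$ from $10n^2\log(1/\delta)$ samples.*

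*Proof.* Both $n^k$ and $\log(1/\delta)$ are at least $1$, so $10n^k\log(1/\delta)\ge5(n^k+\log(1/\delta))$. The two sample sizes therefore meet the respective requirements of Theorem 2. □

## Beyond Supermodular Width

The width of the target entered only through Lemma 1. That lemma also holds for the maximum-over-positive-hypergraphs functions of Feige et al. (2015), which Zhang studies by simulation. Such a function has the form $f=\max_jw_j$, where $w_j(S)$ is the total weight of the edges inside $S$ in a hypergraph with nonnegative weights and edges of size at most $k$.

Indeed, if $w_j$ attains the maximum at $S$, then $\Delta_i(S)\le w_j(S)-w_j(S-i)$. Summing over $i$ counts each edge inside $S$ at most $k$ times, so $\sum_i\Delta_i(S)\le kf(S)$. The approximation and sample bounds of Theorem 2 therefore hold for these targets too, provided they are 1-Lipschitz with values in $\{0\}\cup[1,\infty)$.

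## Omitted Proofs

*Proof that Algorithm 1 outputs a member of $\mathcal F_d$ when $\tau\ge10$.* A constant output has width zero and value $\mu/10\ge1$. The function $h$ is monotone and Boolean-valued, so only its width needs checking.

Let $T\ne\emptyset$ be supermodular for $h$, as witnessed by $v$ and $A$. Then $h(v|A\cup T)=1$. So $h(A\cup T)=0$, while $A\cup T\cup\{v\}$ contains a small set $U\notin\mathcal L$, which must include $v$. The set $T'=T\cap(U-v)$ then also satisfies $h(v|A\cup T')=1$. This forces $T'=T$, and hence $|T|\le|U|-1\le d$. □
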